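\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\mathcal{CD}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Circuits without Repetition:\\ a Polynomial Bound on the Non-Repetitive Circuit Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borgwardt, De Loera and Finhold placed the graph diameter of a polyhedron in a hierarchy of twelve diameters. Nine of them allow steps that leave the edges, and eight of these nine are known to be polynomial in the size of the description. We settle the remaining one, in which steps must be maximal and no circuit may be used twice. Let $h$ be the number of facets minus the dimension of an irredundantly described polyhedron. We show that any two vertices are joined by a feasible maximal circuit walk of length $O(h^2\log h)$ in which no two steps are parallel. The earlier bounds that do not depend on the numerical data were exponential. Our walk is produced by a single pass through a sorted list of circuits, and it is monotone for every linear objective that is optimal at the target. If the circuit imbalance is $\kappa$, the same walk has length $O(h\log(h\kappa))$. The construction uses the slacks of the target vertex, so it is not an algorithm for linear programming.
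\end{abstract}

\section{Introduction}

The Simplex method solves a linear program by following edges of the feasible region, so its worst-case performance is limited by the \emph{graph diameter} of that region. Hirsch conjectured that this diameter is at most the number of facets minus the dimension. Santos \cite{San} disproved the conjecture for polytopes. The general upper bounds are quasi-polynomial \cite{KK}, and a recent preprint announces superpolynomial examples \cite{OAI}.

Borgwardt, Finhold and Hemmecke \cite{BFH} proposed a relaxation in which one may move in any direction that is an edge direction for some right-hand side. Borgwardt, De Loera and Finhold \cite{BDF} then separated the properties that such a walk can have, and obtained a hierarchy of diameters. A basic question about this hierarchy is which of these properties can be kept in a walk of polynomial length. We show that feasibility, maximal steps, and the absence of both repeated and reversed directions can all be kept at once.

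Throughout, $P=\{x\in\R^n: Ax=b,\ Bx\le d\}$ is a polyhedron with at least one vertex, where $A\in\R^{m_A\times n}$ and $B\in\R^{m_B\times n}$. A \emph{circuit} is a nonzero vector $g\in\ker(A)$ for which the support of $Bg$ is inclusion-minimal among all such vectors. We identify circuits that are positive multiples of each other, which leaves finitely many. Our bounds are stated in terms of
\[
h=\rank(A)-n+m_B .
\]
For an irredundant description, $h$ is the number of facets minus the dimension, which is the bound conjectured by Hirsch. In any description, at most $h$ inequalities fail to be tight at a given vertex.

A \emph{circuit walk} of length $k$ is a sequence $x^0,\dots,x^k$ with $x^{t+1}=x^t+\alpha_tg^t$, where $g^t$ is a circuit and $\alpha_t>0$. Following \cite{BDF}, the walk is called
\begin{enumerate}
\item[\textbf{(e)}] an \emph{edge walk} if every step traverses an edge of $P$;
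\item[\textbf{(f)}] \emph{feasible} if it stays in $P$;
\item[\textbf{(m)}] \emph{maximal} if no step can be prolonged within $P$;
\item[\textbf{(r)}] \emph{non-repetitive} if the circuits $g^t$ are distinct;
\item[\textbf{(b)}] \emph{non-backwards} if it never uses both a circuit and its negative;
\item[\textbf{(s)}] \emph{sign-compatible} if all vectors $Bg^t$ lie in one closed orthant.
\end{enumerate}
The least length of a circuit walk from one vertex to another is written $\CD$, with subscripts for the properties that are required. Thus $\CD_{efm}$ is the graph distance and $\CD_{fm}$ is the circuit distance of \cite{BFH}. Table~\ref{tab} lists the twelve distances of the hierarchy, with the bounds known to us that do not involve the entries of $A$, $B$, $b$ and $d$. For the non-backwards entries, note that a walk that strictly improves a linear function in every step has property \textbf{(b)}.

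\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
distances & earlier upper bound & this paper\\ \hline
$\CD_{efmr}$ & exponential & \\
$\CD_{efm},\ \CD_{efmb}$ & quasi-polynomial \cite{Kal,KK} & \\ \hline
$\CD_{fmr}$ & exponential & $O(h^2\log h)$\\
$\CD_{fm},\ \CD_{fmb}$ & $O(h^2\log h)$ \cite{Nat} & \\ \hline
$\CD,\ \CD_f,\ \CD_{fb},\ \CD_{fr},\ \CD_{fbr},\ \CD_{fs}$ & $h$ \cite{BDF} &
\end{tabular}
\caption{The growth of the distances in the hierarchy.}\label{tab}
\end{table}

Let us explain why $\CD_{fmr}$ is not covered by the recent progress on $\CD_{fm}$. The \emph{circuit imbalance} $\kappa$ is the largest ratio between the absolute values of two nonzero entries of $Bg$, over all circuits $g$. Dadush, Koh, Natura and V\'egh \cite{DKNV} proved $\CD_{fm}=O(h^2\log(h+\kappa))$, and Natura \cite{Nat} removed the dependence on $\kappa$. Both proofs rest on geometric convergence. Most of their steps remove a fraction of the remaining error, and nothing keeps a circuit from being chosen again. A repetition also cannot simply be removed afterwards, since merging two steps shifts the points between them and can destroy feasibility and maximality. Indeed, $\CD_{fmr}$ can exceed $\CD_{fm}$ already for polygons \cite{BDF}.

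Two classical constructions do avoid repetitions. The first follows the optimal vertex while the objective moves along a generic line segment. This gives an edge walk without parallel steps, because the segment meets each hyperplane $g^\perp$ at most once. Black and Xue \cite{BX} show that for some linear programs all the coherent monotone paths obtained in this way are exponentially long. The second construction is steepest descent along circuits, which never repeats a circuit by a result of De Loera, Hemmecke and Lee \cite{DHL}. Its length is therefore at most the number of circuits, which can be exponential. Ekbatani, Natura and V\'egh \cite{ENV} bounded it by a polynomial in the size and in $\kappa$, but $\kappa$ is not bounded by any function of the size.

\subsection*{Our Contributions}

Our main result bounds the distance for which \textbf{(f)}, \textbf{(m)}, \textbf{(b)} and \textbf{(r)} are required together.

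\begin{theorem}\label{thm:main}
Any two vertices of $P$ are joined by a feasible maximal circuit walk in which no two steps are parallel, and whose length is at most
\[
5h+2h^2\bigl(1+\ln(2h+3)\bigr).
\]
Hence $\CD_{fmr}\le\CD_{fmbr}=O(h^2\log h)$, and all nine distances of the hierarchy that do not require an edge walk are polynomial in $h$.
\end{theorem}

In Section~\ref{sec:proof} we derive this from a more precise statement. It allows any starting point, and it shows that the order in which circuits are used can be fixed before the starting point is known.

\begin{theorem}\label{thm:list}
For every vertex $v$ of $P$ there is a linear order on the circuits with the following property. Let $x^0\in P$, and let $p$ and $q$ be the numbers of inequalities that are not tight at $x^0$ and at $v$, respectively. Then there is a feasible maximal non-backwards circuit walk from $x^0$ to $v$ that uses circuits in strictly increasing order and has length at most
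\[
p+4q+2pq\bigl(1+\ln(2q+3)\bigr).
\]
Every linear function that attains its minimum over $P$ at $v$ is non-increasing along this walk.
\end{theorem}

In Section~\ref{sec:kappa} we show that the same walk has nearly linear length if $\kappa$ is polynomial in $h$.

\begin{theorem}\label{thm:kappa}
If $x^0$ and $v$ are distinct vertices, then the walk constructed for Theorem~\ref{thm:list} has length at most $9h+4h\ln(2h^2\kappa^2)$.
\end{theorem}

Compared with the non-repetitive walks of \cite{ENV}, the dependence on $\kappa$ drops from polynomial to logarithmic. Compared with the bound quoted from \cite{DKNV}, where repetitions are allowed, we save a factor of $h$.

The walk is a variant of steepest descent. A direction is charged only for the slacks that it increases, each measured relative to its value at $v$. In addition, a slack that is well below its value at $v$ may not decrease, and one that is well above it may not increase. The charge never changes during the walk, and this is what excludes repetitions. The sign restrictions force the walk to incur a definite charge between two collisions with the same facet, and this is what bounds the length.

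Several ingredients have precedents. Treating nearly tight constraints as tight is Zoutendijk's remedy against zigzagging \cite{Zou}. One-sided relative charges occur in Wallacher's ratio rule \cite{Wal}, where they are recomputed at every point. Lemma~\ref{lem:order} adapts the exchange argument for steepest descent from \cite{DHL}. Lemma~\ref{lem:settled} plays the role of the trapped variables of \cite{DKNV,Nat}. The idea behind Lemma~\ref{lem:phase}, to combine an earlier displacement with a pull toward the target, is Natura's \cite{Nat}. He uses it to construct special elimination steps, while here it is needed only in the analysis.

We do not improve the order of Natura's bound on $\CD_{fm}$ for general polyhedra. We also do not obtain an algorithm for linear programming, since the walk is defined in terms of its target. For the non-repetitive \emph{edge} distance $\CD_{efmr}$, we leave open whether a quasi-polynomial bound holds.

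\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We begin by passing to slack coordinates. Since $P$ has a vertex, $B$ is injective on $\ker(A)$. Put $W=B\ker(A)$ and $z=d-Bv$. The map $x\mapsto d-Bx$ is an affine isomorphism from $P$ onto
\[
Q=\{\,y\in z+W:\ y\ge0\,\}.
\]
It turns the circuits into the support-minimal nonzero vectors of $W$, which we again call circuits. From now on we work in $Q$.

We use the following standard fact \cite{Roc}. Every nonzero $w\in W$ is a sum of circuits $g^j$ such that $g^j_i>0$ only if $w_i>0$, and $g^j_i<0$ only if $w_i<0$. Such a sum is a \emph{conformal decomposition} of $w$.

Let $S=\{i: z_i>0\}$, so that $|S|=q$. For $y\in Q$ and $w\in W$ we define the \emph{gap}, the \emph{gain} and the \emph{charge} by
\[
\Gamma(y)=\sum_{i\notin S}y_i,\qquad
\delta(w)=-\sum_{i\notin S}w_i,\qquad
\gamma(w)=\sum_{i\in S}\frac{\max\{w_i,0\}}{z_i}.
\]
Because $z$ is a vertex, no nonzero vector of $W$ has its support in $S$. In particular $\Gamma(y)=0$ only for $y=z$. The charge is positively homogeneous and subadditive. The equality $\gamma(w+w')=\gamma(w)+\gamma(w')$ holds exactly when $w_iw'_i\ge0$ for all $i\in S$.

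At a point $y\in Q$, we call the coordinate $i$
\[
\text{\emph{low} if } y_i\le z_i/2,\qquad\text{and}\qquad \text{\emph{high} if } y_i\ge 2z_i .
\]
A coordinate outside $S$ is always high, and it is also low when it is zero. A nonzero vector $w\in W$ is \emph{admissible at $y$} if $w_i\ge0$ for all low $i$ and $w_i\le0$ for all high $i$. An admissible vector is nonpositive and not identically zero outside $S$, so its gain is positive. The \emph{price} of a vector with positive gain is
\[
\pi(w)=\gamma(w)/\delta(w).
\]
The price is unchanged by positive scaling and does not depend on $y$.

We order the circuits of positive gain by non-decreasing price, breaking ties in a fixed way, and place all other circuits after them. The walk starts at $y^0=d-Bx^0$ and obeys the following rule.
\begin{quote}
\emph{While $y^t\ne z$, let $g^t$ be the first circuit in the order that is admissible at $y^t$, and obtain $y^{t+1}$ by a maximal step along $g^t$.}
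\end{quote}
We write $\pi_t=\pi(g^t)$ and $\Gamma_t=\Gamma(y^t)$. The first lemma shows that the rule can always be applied. It also allows us to bound $\pi_t$ by exhibiting any admissible vector, which need not be a circuit.

\begin{lemma}\label{lem:compare}
If $y^t\neq z$, then $g^t$ exists and the step along it has positive finite length. Every vector $w$ that is admissible at $y^t$ satisfies $\pi_t\le\pi(w)$. In particular, $\pi_t\le q/\Gamma_t$.
\end{lemma}

\begin{proof}
Let $w$ be admissible, with a conformal decomposition $w=\sum_jg^j$. Every $g^j$ is admissible. Both the gain and the charge are additive over this sum, so $\pi(w)$ is a weighted average of the prices $\pi(g^j)$. Hence some admissible circuit has price at most $\pi(w)$.

The vector $z-y^t$ is admissible. Its gain is $\Gamma_t$, and its charge is at most $q$ because $y^t\ge0$. So $g^t$ exists and $\pi_t\le q/\Gamma_t$.

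Every zero coordinate of $y^t$ is low and thus is not decreased by $g^t$. Therefore the step has positive length. It is finite because $g^t$ has a negative entry outside $S$.
\end{proof}

Next we show that the rule makes only one pass through the order.

\begin{lemma}\label{lem:order}
If $y^{t+1}\ne z$, then $g^{t+1}$ comes strictly after $g^t$. Hence the walk is non-repetitive and reaches $z$ after finitely many steps.
\end{lemma}

\begin{proof}
Write $g=g^t$ and $g'=g^{t+1}$. For small $\varepsilon>0$, the vector $g+\varepsilon g'$ is admissible at $y^t$. Indeed, if $g_i\neq0$, then its $i$-th entry has the sign of $g_i$. If $g_i=0$, then $y^t_i=y^{t+1}_i$, so the sign of $g'_i$ is permitted at $y^t$. Lemma~\ref{lem:compare} and subadditivity give
\[
\pi(g)\bigl(\delta(g)+\varepsilon\delta(g')\bigr)\ \le\ \gamma(g+\varepsilon g')\ \le\ \pi(g)\delta(g)+\varepsilon\,\pi(g')\delta(g').
\]
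Thus $\pi(g')\ge\pi(g)$, and we are done if this inequality is strict.

Suppose that the prices are equal. Then the charge is additive on $g+\varepsilon g'$, so $g_ig'_i\ge0$ for all $i\in S$. The same holds outside $S$, where both vectors are nonpositive. Consequently
\[
g'_i<0\ \Rightarrow\ y^t_i\ge y^{t+1}_i>z_i/2,\qquad
g'_i>0\ \Rightarrow\ y^t_i\le y^{t+1}_i<2z_i .
\]
So $g'$ was already admissible at $y^t$, and it cannot come before $g$. Finally $g'\neq g$, because the step along $g$ was maximal and $g'$ allows a step of positive length from $y^{t+1}$.
\end{proof}

It remains to bound the length $k$ of the walk. We do this through its total charge
\begin{equation}\label{eq:total}
G=\sum_{t=0}^{k-1}\gamma(y^{t+1}-y^t)=\sum_{t=0}^{k-1}\pi_t\,(\Gamma_t-\Gamma_{t+1}).
\end{equation}
A coordinate $i$ is \emph{settled at time $t$} if $y^s_i\le 2z_i$ for some $s\le t$. At most $p$ coordinates are unsettled at time $0$. Note that a low coordinate is always settled.

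\begin{lemma}\label{lem:count}
The length of the walk satisfies $k\le p+4q+2G$.
\end{lemma}

\begin{proof}
Since step $t$ is maximal, there is a coordinate $j$ with $g^t_j<0$ and $y^{t+1}_j=0$. We assign the step to one such coordinate. If $j$ is unsettled at time $t$, then it is settled at time $t+1$. There are at most $p$ steps of this kind.

Now suppose that $j$ is settled at time $t$. Coordinates outside $S$ never increase, so they are zero from the time they are settled. Hence $j\in S$. Moreover $j$ is not low at $y^t$, so the step decreases it by more than $z_j/2$.

For $j\in S$, let $G_jz_j$ be the sum of all increases of coordinate $j$ along the walk. Then $G=\sum_{j\in S}G_j$. The coordinate is at most $2z_j$ when it is first settled, and it stays nonnegative. So its later decreases add up to at most $(2+G_j)z_j$, and at most $4+2G_j$ steps are assigned to $j$ after it is settled. Summing over $j\in S$ proves the claim.
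\end{proof}

A maximal step may carry a coordinate far beyond its target value. For settled coordinates this overshoot is limited.

\begin{lemma}\label{lem:settled}
If $i$ is settled at time $t$, then $y^t_i\le(q+2)z_i$.
\end{lemma}

\begin{proof}
The bound holds when $i$ is first settled, so we only have to consider a step $s$ that increases $i$. Then $i$ is not high at $y^s$, which means that $i\in S$ and $y^s_i<2z_i$. By Lemma~\ref{lem:compare}, the charge of the step is $\pi_s(\Gamma_s-\Gamma_{s+1})\le q$. Hence the coordinate grows by at most $qz_i$.
\end{proof}

The estimate $\pi_t\le q/\Gamma_t$ alone would allow a charge of order $q$ each time the gap is halved, and the number of halvings depends on the numerical data. The next lemma removes this dependence. As long as no further coordinate is settled, the price stays bounded, however small the gap becomes.

\begin{lemma}\label{lem:phase}
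Let $s\le t<k$, and suppose that the same coordinates are settled at times $s$ and $t$. Then $\pi_t\le q(2q+3)/\Gamma_s$.
\end{lemma}

\begin{proof}
Consider the vector
\[
w=(z-y^s)+(2q+2)(z-y^t)\in W .
\]
Its gain is at least $\Gamma_s>0$, and its charge is at most $(2q+3)q$ by subadditivity. By Lemma~\ref{lem:compare}, it suffices to show that $w$ is admissible at $y^t$.

Let $i$ be low at $y^t$. Then $i$ is settled at time $t$, and hence at time $s$. Lemma~\ref{lem:settled} gives
\[
w_i\ge-(q+1)z_i+(2q+2)\,z_i/2=0 .
\]
If $i$ is high at $y^t$, then $y^s_i\ge0$ gives $w_i\le z_i-(2q+2)z_i\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
The walk is feasible and maximal by construction. By Lemma~\ref{lem:order}, it uses circuits in strictly increasing order and ends at $z$. All its circuits have positive gain, so it is non-backwards.

Suppose that a linear function is minimized over $P$ at $v$. By linear programming duality, it agrees on $P$, up to an additive constant, with a nonnegative combination of the slacks $y_i$ with $i\notin S$. None of these slacks ever increases, so the function is non-increasing along the walk.

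To bound the length, divide the times $0,\dots,k-1$ into maximal intervals on which the set of settled coordinates is constant. At every time $t<k$ some coordinate outside $S$ is positive, and therefore unsettled. So the number of unsettled coordinates lies between $1$ and $p$, and there are at most $p$ intervals.

Consider an interval that begins at time $s$. By Lemmas~\ref{lem:compare} and~\ref{lem:phase}, every $t$ in it satisfies $\pi_t\le\varphi(\Gamma_t)$, where
\[
\varphi(\xi)=q\min\Bigl\{\frac1\xi,\ \frac{2q+3}{\Gamma_s}\Bigr\}.
\]
The function $\varphi$ is non-increasing. Hence $\pi_t(\Gamma_t-\Gamma_{t+1})$ is at most the integral of $\varphi$ over $[\Gamma_{t+1},\Gamma_t]$, and the interval contributes at most
\[
\int_0^{\Gamma_s}\varphi(\xi)\,d\xi=q\bigl(1+\ln(2q+3)\bigr)
\]
to the sum \eqref{eq:total}. Thus $G\le pq(1+\ln(2q+3))$, and Lemma~\ref{lem:count} gives the claimed length.
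\end{proof}

If $x^0$ is a vertex, then $p,q\le h$. A walk that is non-repetitive and non-backwards has no two parallel steps. This completes the proof of Theorem~\ref{thm:main}.

We record the result for the two most common descriptions of a polyhedron.

\begin{corollary}
For $P=\{x\in\R^n: Ax=b,\ x\ge0\}$ with $r=\rank(A)$, any two vertices satisfy $\CD_{fmbr}=O(r^2\log r)$, independently of $n$. For $P=\{x\in\R^n: Bx\le d\}$, any two vertices satisfy $\CD_{fmbr}=O((m_B-n)^2\log(m_B-n))$.
\end{corollary}

\begin{proof}
We have $h=r$ in the first case and $h=m_B-n$ in the second.
\end{proof}

\section{Polyhedra with small circuit imbalance}\label{sec:kappa}

In the proof above, every coordinate of $S$ may contribute to the price at every scale of the gap. We now show that coordinate $i$ matters only while the gap is within a factor polynomial in $h$ and $\kappa$ of $z_i$. We keep the walk and the notation of Section~\ref{sec:proof}, and we assume that $x^0$ and $v$ are distinct vertices.

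If all inequalities were tight at one of these vertices, then $P$ would be a translated cone with only one vertex. Hence $1\le p,q\le h$. For $i\in S$ and $\xi>0$ put
\[
\varphi_i(\xi)=
\begin{cases}
\min\{1/\xi,\ \kappa/z_i\} & \text{if } \xi\le 2pq\kappa z_i,\\
0 & \text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:kappa}
For all $t<k$ we have $\pi_t\le2\sum_{i\in S}\varphi_i(\Gamma_t)$.
\end{lemma}

\begin{proof}
Take a conformal decomposition $z-y^t=\sum_ju^j$. The gains of the circuits $u^j$ add up to $\Gamma_t$. Outside $S$, each $u^j$ is nonpositive and has at least one nonzero entry. It has at most $p$ nonzero entries there, because the coordinates outside $S$ have not increased since time $0$. By the definition of $\kappa$, every positive entry $u^j_i$ therefore satisfies
\begin{equation}\label{eq:kappa}
u^j_i\le\kappa\,\delta(u^j)\qquad\text{and}\qquad \delta(u^j)\le p\kappa\,u^j_i .
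\end{equation}

Let $I=\{i\in S:\ \Gamma_t>2pq\kappa z_i\}$, and discard all circuits $u^j$ that have a positive entry in $I$. For each $i\in S$, the positive entries $u^j_i$ add up to at most $z_i$. By the second inequality in \eqref{eq:kappa}, the discarded circuits have total gain at most
\[
\sum_{i\in I}p\kappa z_i\le\Gamma_t/2 .
\]
Let $w$ be the sum of the remaining circuits. Then $\delta(w)\ge\Gamma_t/2$, and $w$ is admissible at $y^t$ because each of its summands is.

For $i\in I$ we have $w_i\le0$. For $i\in S\setminus I$, the first inequality in \eqref{eq:kappa} gives $w_i\le\min\{z_i,\kappa\Gamma_t\}$. By Lemma~\ref{lem:compare},
\[
\pi_t\le\pi(w)\le\frac{2}{\Gamma_t}\sum_{i\in S\setminus I}\min\Bigl\{1,\frac{\kappa\Gamma_t}{z_i}\Bigr\}=2\sum_{i\in S}\varphi_i(\Gamma_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
Each $\varphi_i$ is non-increasing, and its integral over $(0,\infty)$ is $1+\ln(2pq\kappa^2)$. Comparing the sum \eqref{eq:total} with an integral as before, Lemma~\ref{lem:kappa} gives
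\[
G\le2q\bigl(1+\ln(2pq\kappa^2)\bigr).
\]
By Lemma~\ref{lem:count} and $p,q\le h$, the length is at most $9h+4h\ln(2h^2\kappa^2)$.
\end{proof}

We conclude with the case of integer constraint matrices. The right-hand sides may still be arbitrary real vectors.

\begin{corollary}
Let $A$ and $B$ be integral, and let all subdeterminants of $\binom{A}{B}$ have absolute value at most $\Delta$. Then any two vertices of $P$ satisfy $\CD_{fmbr}=O(h\log(2h\Delta))$. In particular, $\CD_{fmbr}=O(h\log(2h))$ for totally unimodular descriptions.
\end{corollary}

\begin{proof}
By support-minimality, a circuit $g$ spans the kernel of some $n-1$ linearly independent rows of $\binom{A}{B}$. By Cramer's rule, it can be scaled so that every nonzero entry of $Bg$ is, up to sign, an $n\times n$ subdeterminant. Hence $\kappa\le\Delta$, and Theorem~\ref{thm:kappa} applies.
\end{proof}

Opposite vertices of a cube have distance $h$ at every level of the hierarchy. So the bound for totally unimodular descriptions is optimal up to its logarithmic factor.

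\end{document}
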